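\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\shiq}{\mathcal{SHIQ}}
\newcommand{\shiqrt}{\mathcal{SHIQ}^{\mathsf{R}}\mathbf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\rk}{\mathit{rank}}
\newcommand{\RC}{\overline{\mathit{TBox}}}

\begin{document}

\title{A short proof of the minimal model characterization of rational closure in $\shiq$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for rational closure in $\shiq$}
\institute{}
\maketitle

\begin{abstract}
Giordano, Gliozzi, Olivetti and Pozzato characterized the rational closure of a $\shiq$ TBox as the set of inclusions true in all minimal canonical models. We give a short, self-contained proof. It shows that, on any canonical model, Pearl's Z-ranking is the least ranking that satisfies the TBox. The theorem is proved for satisfiable knowledge bases without typicality assertions in the ABox, with antecedents of infinite rank declared empty in the strict part of the closure. Each of these three provisos is needed: without it the original statement is false. The same argument gives the \textsc{ExpTime} upper bound for the defeasible inclusions in the closure of any TBox.
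\end{abstract}

\section{Introduction}

Ontologies often need statements that admit exceptions: bicycles normally have one seat, although tandems normally have two. Rational closure \cite{LM} handles such statements by assigning to each concept a \emph{rank}, which measures how exceptional it is. It concludes that typical $C$s are $D$s when $C\sqcap\neg D$ has a higher rank than $C$. The construction has been adapted to Description Logics in several works \cite{CS10,AIJ,Britz,Bonatti}.

For $\shiq$, which lacks the finite model property, a semantic account is given by Giordano, Gliozzi, Olivetti and Pozzato \cite{GGOP}. Their main result (Theorem~4 of the arXiv version, whose numbering we follow) says that an inclusion is in the rational closure exactly when it holds in all \emph{minimal canonical} models. Their proof first develops a theory of minimal models: these exist, they are the solutions of a fixed point equation, and their ranks are finite. It then identifies the two notions of rank by inductions that truncate models, extend them, and lower the ranks of their elements.

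In this work we show that no such theory is needed. The main observation is that \emph{every} canonical model, minimal or not, already determines the ranks of concepts. Let $z(x)$ be the first stage of the rational closure construction at which the element $x$ violates none of the remaining defeasible inclusions. This is the ranking of Pearl's System~Z \cite{Pearl}. We prove that:
\begin{itemize}
\item in any model of the TBox, $z(x)$ is finite and is at most the rank of $x$;
\item in any canonical model, the rank of a concept from the knowledge base or the query is the least value of $z$ on its instances.
\end{itemize}
By the second fact, $z$ is a ranking that satisfies the TBox, and by the first it is the least one. This gives at once the existence of minimal canonical models, the finiteness of their ranks, and their agreement with rational closure. The whole proof is in Sections~\ref{sec:z} and~\ref{sec:main}, and it uses no earlier result on rational closure.

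The statement printed in \cite{GGOP} needs three provisos. The knowledge base must be satisfiable. Its ABox must not contain assertions $\tip(C)(a)$. Finally, the strict part of the closure must take into account that antecedents of infinite rank are empty. Section~\ref{sec:hyp} gives a counterexample for each omission. Section~\ref{sec:exp} derives the \textsc{ExpTime} bound for defeasible inclusions, for which no proviso is needed.

\section{The logic $\shiqrt$}

We recall the setting of \cite{GGOP}. By a \emph{concept} we always mean a $\shiq$ concept \cite{HST}, in which the typicality operator $\tip$ does not occur. A knowledge base KB is a pair (TBox, ABox) of finite sets. TBox contains \emph{strict} inclusions, namely concept inclusions $C\sqsubseteq D$ and role inclusions, and \emph{defeasible} inclusions $\tip(A)\sqsubseteq B$. Here $A$ and $B$ are arbitrary concepts, and $A$ is called the \emph{antecedent}. ABox contains \emph{ordinary} assertions $C(a)$ and $R(a,b)$, and possibly \emph{typicality} assertions $\tip(C)(a)$. A \emph{query} is an inclusion $C\sqsubseteq D$ or $\tip(C)\sqsubseteq D$.

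\begin{definition}[Models]
A model is a structure $\M=\langle\Delta,<,I\rangle$, where $\langle\Delta,I\rangle$ is a $\shiq$ interpretation and $<$ is a well-founded strict partial order on $\Delta$ that is modular: $x<y$ implies $x<w$ or $w<y$, for every $w$. The set $(\tip(C))^I$ consists of the $<$-minimal elements of $C^I$. Satisfaction of inclusions and assertions, and entailment $\models$, are defined as usual.
\end{definition}

We say that $x$ \emph{violates} $\tip(A)\sqsubseteq B$ if $x\in(A\sqcap\neg B)^I$. This does not depend on the order. Directly from the definition,
\begin{equation}\label{eq:sat}
\M \text{ satisfies } \tip(A)\sqsubseteq B
\quad\text{iff}\quad
\text{each $x$ violating it has some $y<x$ in $A^I$.}
\end{equation}

The \emph{rank of an element} $x$ is the ordinal $k_\M(x)=\sup\{k_\M(y)+1 \mid y<x\}$. It determines the order, since $x<y$ iff $k_\M(x)<k_\M(y)$. (If $x\not<y$, modularity puts every predecessor of $y$ below $x$, so $k_\M(y)\le k_\M(x)$.) Given $f:\Delta\to\mathbb{N}$, we write $\M_f$ for the model with the same $\Delta$ and $I$ in which $x<y$ iff $f(x)<f(y)$. By induction on $f(x)$, we have $k_{\M_f}(x)\le f(x)$.

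\begin{definition}[Minimal models]
$\M'$ is preferred to $\M$ if they have the same domain and the same extension of every concept, $k_{\M'}\le k_\M$ pointwise, and $k_{\M'}\neq k_\M$. A model of KB is minimal if no model of KB is preferred to it.
\end{definition}

Given KB and a query, let $\Sub$ be the finite set of all concepts and subconcepts occurring in them, together with their negations. The \emph{type} of an element is the set of members of $\Sub$ of which it is an instance.

\begin{definition}[Canonical models]
A model $\M$ of KB is canonical with respect to $\Sub$ if $C_1\sqcap\dots\sqcap C_m$ has an instance in $\M$ whenever $C_1,\dots,C_m\in\Sub$ and KB $\not\models C_1\sqcap\dots\sqcap C_m\sqsubseteq\bot$. Equivalently, every type that occurs in some model of KB occurs in $\M$.
\end{definition}

\section{Rational Closure of a TBox}

\begin{definition}[Exceptionality and rank of a concept]
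A concept $C$ is exceptional for a set of inclusions $E$ if $E\models\tip(\top)\sqsubseteq\neg C$. Let $E_0=$ TBox, and let $E_{i+1}$ consist of the strict inclusions of TBox and of those defeasible inclusions of $E_i$ whose antecedent is exceptional for $E_i$. Then $\rk(C)$ is the least $i\in\mathbb{N}$ such that $C$ is not exceptional for $E_i$, and is $\infty$ if there is no such $i$.
\end{definition}

A defeasible inclusion $\tip(A)\sqsubseteq B$ of TBox survives until stage $i$ exactly when $A$ is exceptional for $E_0,\dots,E_{i-1}$. That is,
\begin{equation}\label{eq:stage}
(\tip(A)\sqsubseteq B)\in E_i \quad\text{iff}\quad \rk(A)\ge i.
\end{equation}

\begin{definition}[Rational closure]\label{def:rc}
Let $K_F$ consist of the strict inclusions and the ordinary assertions of KB. Let $K_F^+$ be $K_F$ together with $A\sqsubseteq\bot$ for each antecedent $A$ in TBox with $\rk(A)=\infty$. The rational closure $\RC$ consists of
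\begin{itemize}
\item all $\tip(C)\sqsubseteq D$ such that $\rk(C)<\rk(C\sqcap\neg D)$ or $\rk(C)=\infty$;
\item all $C\sqsubseteq D$ entailed by $K_F^+$ in $\shiq$.
\end{itemize}
\end{definition}

The first clause is that of \cite{GGOP}. In the second clause, \cite{GGOP} has $K_F$ in place of $K_F^+$. The two coincide when all antecedents have finite rank. In general the added inclusions, which also appear in \cite{Britz,CSM}, are necessary (Example~\ref{ex:strict}).

\section{A Finite Lower Bound on Ranks}\label{sec:z}

\begin{definition}[Z-rank of an element]
For an element $x$ of a model, let
\[
z(x)=\max\{\rk(A)+1 \mid x \text{ violates } (\tip(A)\sqsubseteq B)\in \text{TBox}\},
\]
where $\max\emptyset=0$ and $\infty+1=\infty$.
\end{definition}

The value $z(x)$ depends only on the type of $x$. By (\ref{eq:stage}), for $i\in\mathbb{N}$,
\begin{equation}\label{eq:z}
z(x)\le i \quad\text{iff}\quad x \text{ violates no defeasible inclusion of } E_i.
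\end{equation}

\begin{proposition}\label{prop:lower}
Let $\M=\langle\Delta,<,I\rangle$ be a model of TBox and let $x\in\Delta$. Then:
\begin{itemize}
\item[(a)] $\rk(C)\le z(x)$ for every concept $C$ with $x\in C^I$;
\item[(b)] $z(x)$ is finite and $z(x)\le k_\M(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We may assume that $i=z(x)$ is finite. Move $x$ strictly below all other elements, and keep the order among those. The new order is modular and well-founded. Only $x$ can lose predecessors, and by (\ref{eq:z}) it violates nothing in $E_i$. By (\ref{eq:sat}), the new model therefore satisfies $E_i$. In it, $x$ is an instance of both $\tip(\top)$ and $C$, so $C$ is not exceptional for $E_i$.

(b) We use induction along $<$. Suppose that $x$ violates an inclusion $\tip(A)\sqsubseteq B$ of TBox. By (\ref{eq:sat}) there is $y<x$ in $A^I$. By (a) and the inductive hypothesis, $z(y)$ is finite and
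\[
\rk(A)\le z(y)\le k_\M(y)<k_\M(x).
\]
So each of the finitely many values $\rk(A)+1$ in the definition of $z(x)$ is finite and at most $k_\M(x)$. \qed
\end{proof}

\section{Minimal Canonical Models and Rational Closure}\label{sec:main}

We need one operation on models. Let $\M\oplus\N$ be the disjoint union of $\M$ and $\N$, with individual names interpreted as in $\M$. Each part keeps its order, and all of $\M$ is placed below all of $\N$. This order is again modular and well-founded.

No role connects the two parts. Hence, by induction on concepts, each element is an instance of the same concepts as before. Transitive roles remain transitive, and a strict inclusion true in both parts is true in the union. Apart from the Boolean connectives, this is all that we use about $\shiq$ in this section.

\begin{proposition}\label{prop:sum}
Let $\M$ be a model of KB. Suppose that $\N$ satisfies the strict inclusions of TBox, and also those defeasible inclusions of TBox whose antecedent is empty in $\M$. Then $\M\oplus\N$ is a model of KB. In particular, every satisfiable KB has a canonical model.
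\end{proposition}

\begin{proof}
The strict inclusions hold in the union. The elements of $\M$ keep their concepts, roles and predecessors, so the ABox holds as well. Let $x$ violate an inclusion $\tip(A)\sqsubseteq B$ of TBox. If the part containing $x$ satisfies this inclusion, that part has an instance of $A$ below $x$. Otherwise $x$ lies in $\N$, and by hypothesis $A$ has an instance in $\M$, which is below $x$. By (\ref{eq:sat}), the inclusion holds.

For the last claim, only finitely many types occur in models of KB. Choose a model of KB for each of them, and combine these models by $\oplus$. \qed
\end{proof}

The next proposition is the central step. It makes no minimality assumption.

\begin{proposition}\label{prop:rank}
Let $\M=\langle\Delta,<,I\rangle$ be a canonical model of KB, and let $C$ be a Boolean combination of members of $\Sub$. Then, with $\min\emptyset=\infty$,
\[
\rk(C)=\min\{z(x)\mid x\in C^I\}.
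\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:lower}(a), it is enough to show that if $\rk(C)=i$ is finite, then $z(x)\le i$ for some $x\in C^I$. We use induction on $i$, for all such $C$ at once.

Since $C$ is not exceptional for $E_i$, there is a model $\N$ of $E_i$ with an instance $y$ of $C$ that has no predecessor. By (\ref{eq:sat}), $y$ violates nothing in $E_i$, so $z(y)\le i$.

If an inclusion $\tip(A)\sqsubseteq B$ of TBox is not in $E_i$, then $\rk(A)<i$ by (\ref{eq:stage}), so $A^I\neq\emptyset$ by the inductive hypothesis. Hence Proposition~\ref{prop:sum} applies, and $\M\oplus\N$ is a model of KB. As $\M$ is canonical, some $x\in\Delta$ has the same type as $y$. Then $x\in C^I$ and $z(x)=z(y)\le i$. \qed
\end{proof}

We now reorder a canonical model by $z$, which is finite by Proposition~\ref{prop:lower}(b).

\begin{proposition}\label{prop:min}
Let KB have no typicality assertions, and let $\M$ be a canonical model of KB. Then $\M_z$ is a minimal canonical model of KB. If $\M$ is minimal, then $k_\M=z$.
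\end{proposition}

\begin{proof}
Strict inclusions and ordinary assertions do not depend on the order. If $x$ violates an inclusion $\tip(A)\sqsubseteq B$ of TBox, then $\rk(A)<z(x)$, and Proposition~\ref{prop:rank} gives $y\in A^I$ with $z(y)=\rk(A)<z(x)$. By (\ref{eq:sat}), $\M_z$ is a model of KB. It is canonical because it has the same types as $\M$.

Let $\M'$ be any model of KB with the same domain and concept extensions as $\M$. It has the same function $z$, so Proposition~\ref{prop:lower}(b) gives
\[
k_{\M_z}\le z\le k_{\M'}.
\]
Hence $\M_z$ is minimal. Taking $\M'=\M$, we see that $\M_z$ is preferred to $\M$ whenever $k_\M\neq z$. \qed
\end{proof}

\begin{theorem}[Characterization of rational closure]\label{thm:main}
Let KB be a satisfiable knowledge base without typicality assertions, and let $F$ be a query. Then $F\in\RC$ (Definition~\ref{def:rc}) if and only if $F$ holds in all minimal canonical models of KB with respect to $\Sub$.
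\end{theorem}

\begin{proof}
Minimal canonical models exist by Propositions~\ref{prop:sum} and~\ref{prop:min}. Let $\M=\langle\Delta,<,I\rangle$ be any of them. We show that $\M$ satisfies $F$ iff $F\in\RC$.

Let $F$ be $\tip(C)\sqsubseteq D$. Since $k_\M=z$, the query holds iff either $C^I=\emptyset$ or the minimum of $z$ on $C^I$ is smaller than its minimum on $(C\sqcap\neg D)^I$. By Proposition~\ref{prop:rank}, this says that $\rk(C)=\infty$ or $\rk(C)<\rk(C\sqcap\neg D)$.

Let $F$ be $C\sqsubseteq D$. By Proposition~\ref{prop:rank}, the antecedents that are empty in $\M$ are exactly those of infinite rank. So $\M$ satisfies $K_F^+$, and hence satisfies $F$ if $F\in\RC$. If $F\notin\RC$, take a $\shiq$ model $\N$ of $K_F^+$ with an instance of $C\sqcap\neg D$, and give it the empty order. Antecedents that are empty in $\M$ are empty in $\N$, so $\M\oplus\N$ is a model of KB by Proposition~\ref{prop:sum}. As $\M$ is canonical, it too has an instance of $C\sqcap\neg D$. \qed
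\end{proof}

\section{Necessity of the Hypotheses}\label{sec:hyp}

Theorem~4 of \cite{GGOP} is stated for an arbitrary KB, and with $K_F$ in place of $K_F^+$. The following examples show that each of our three provisos corrects a failure of that statement. In them, $A$ and $B$ are concept names.

\begin{example}[Satisfiability]
Let TBox $=\emptyset$ and ABox $=\{\bot(a)\}$. There are no models, so $\tip(\top)\sqsubseteq\bot$ holds in all minimal canonical ones. It is not in $\RC$, since $\rk(\top)=\rk(\top\sqcap\neg\bot)=0$.
\end{example}

\begin{example}[Typicality assertions]
Let TBox $=\{\tip(\top)\sqsubseteq B\}$ and ABox $=\{\tip(A)(a),\ \neg B(a)\}$. This KB is satisfiable: place an instance of $\neg A\sqcap B$ below an instance of $A\sqcap\neg B$ that interprets $a$. In every model of KB, $a^I$ violates the inclusion, so it has positive rank. Being a typical $A$, it has the least rank in $A^I$. Hence $\tip(\top)\sqsubseteq\neg A$ holds in all models of KB. But a single element in $A\sqcap B$ forms a model of TBox, so $\rk(\top)=\rk(\top\sqcap\neg\neg A)=0$, and this inclusion is not in $\RC$.
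\end{example}

The proofs in \cite{GGOP} also rely on this proviso, since they treat the ABox as unaffected by a change of order.

\begin{example}[Antecedents of infinite rank]\label{ex:strict}
Let TBox $=\{\tip(A)\sqsubseteq\bot\}$ and ABox $=\emptyset$. This KB is satisfiable, and by well-foundedness $A\sqsubseteq\bot$ holds in all its models. However, $K_F=\emptyset$ does not entail $A\sqsubseteq\bot$.
\end{example}

Nothing is lost by using $K_F^+$. Take KB as in Theorem~\ref{thm:main} and any query. If the two definitions of the closure agree on the query, as they always do when it is defeasible, then Theorem~\ref{thm:main} is the printed statement. If they disagree, Theorem~\ref{thm:main} shows that the printed statement fails for that query.

\section{Computing the Rational Closure in $\shiq$}\label{sec:exp}

The same propositions give the complexity bound of \cite[Theorem~2]{GGOP}. We use one external result: satisfiability of a $\shiq$ concept with respect to a finite set of concept and role inclusions is decidable in \textsc{ExpTime} \cite{Tobies}.

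Let $n$ be the number of defeasible inclusions in TBox. The sequence $E_0\supseteq E_1\supseteq\cdots$ is constant from its first repetition on, so $E_i=E_n$ for all $i\ge n$. Hence all finite ranks of concepts and, by (\ref{eq:z}), all finite values of $z$ are at most $n$.

Take a fresh role name $U$ and fresh concept names $L_0,\dots,L_n$, where $L_j$ stands for ``of rank at most $j$'', and put $L_{-1}=\bot$. Let $T^*$ consist of the strict inclusions of TBox, the inclusion $\top\sqsubseteq L_n$, and
\[
A\sqcap\neg B\sqcap L_j\ \sqsubseteq\ \exists U.(A\sqcap L_{j-1})
\]
for each $\tip(A)\sqsubseteq B$ in TBox and each $0\le j\le n$. This is a $\shiq$ TBox of polynomial size.

\begin{theorem}[Complexity of rational closure]
For every TBox, every concept $C$ without the fresh symbols, and $0\le i\le n$, we have $\rk(C)\le i$ iff $C\sqcap L_i$ is satisfiable with respect to $T^*$. Consequently, deciding whether $\tip(C)\sqsubseteq D$ belongs to $\RC$ is in \textsc{ExpTime}.
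\end{theorem}

\begin{proof}
\emph{(If)} Take a model of $T^*$ with an instance $x$ of $C\sqcap L_i$. Let $f(y)$ be the least $j$ with $y\in L_j^I$, and order the domain by $f$. By (\ref{eq:sat}), the inclusions of $T^*$ make the result $\M$ a model of TBox. Proposition~\ref{prop:lower} gives $\rk(C)\le z(x)\le k_\M(x)\le f(x)\le i$.

\emph{(Only if)} TBox is satisfiable, since otherwise every $E_j$ would equal $E_0$ and every rank would be infinite. Let $\M$ be a canonical model of (TBox, $\emptyset$) for the query $C\sqsubseteq\top$. Interpret $L_j$ as $\{x\mid z(x)\le j\}$ and $U$ as $\Delta\times\Delta$. We have $z\le n$, and $\M_z$ satisfies TBox by Proposition~\ref{prop:min}. By (\ref{eq:sat}), we obtain a model of $T^*$. It has an instance of $C\sqcap L_i$ by Proposition~\ref{prop:rank}.

Thus $2(n+1)$ satisfiability tests determine $\rk(C)$ and $\rk(C\sqcap\neg D)$. \qed
\end{proof}

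\section{Related Works}

The semantics and both theorems, up to the provisos above, are due to Giordano, Gliozzi, Olivetti and Pozzato \cite{GGOP}, who treat $\mathcal{ALC}$ in \cite{AIJ}. The journal version \cite{GGO18}, as its abstract states, also rests on a finite rank characterization of minimal models.

Two of our ingredients have counterparts in \cite{GGOP}. Canonical models are built there by unions (Proposition~11), and part of a model of $E_i$ is attached to a minimal canonical model, with its ranks shifted by $i$ (Proposition~13). We place the attached model above everything else. The induction then only needs earlier antecedents to be \emph{nonempty}, whatever their position in the order, and this removes minimality from the argument. Also, Theorem~3 of \cite{GGOP} has the formula defining $z$, with the rank of $A$ in the model in place of $\rk(A)$. There it is an equation for an unknown ranking, whereas here it is an explicit definition. As a result we do without the general existence theorem for minimal models (Proposition~3), their characterization (Propositions~6--10), the sequence of truncated models (Proposition~12), and the rank-lowering arguments of Proposition~13. For the complexity bound we also avoid the passage through preferential entailment (Propositions~4 and~5). Concept names for rank levels already occur in the appendix of \cite{GGOP}.

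The ranking $z$, and the idea that it is the least admissible ranking, come from Pearl's work on propositional defaults \cite{Pearl}. Proposition~\ref{prop:rank} is what allows this idea to be applied to the elements of a canonical model.

Britz et al.\ \cite{Britz} characterize rational closure in $\mathcal{ALC}$ by a different semantics, based on a union of ranked models. Such unions are also used for \emph{DL-Lite} in \cite{CS26}. The procedure of \cite{Britz}, recalled in \cite{CSM}, tests exceptionality by reading defeasible inclusions as material implications. That test becomes complete after an iterated preprocessing which adds $A\sqsubseteq\bot$ for antecedents of infinite rank. Proposition~\ref{prop:rank} can be read as the same test performed inside a canonical model, where no preprocessing is needed. Bonatti \cite{Bonatti} shows that closure under disjoint unions is essential for rational closure in Description Logics. In our proof this property enters only through $\oplus$.

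\section{Conclusions}

For a satisfiable knowledge base without typicality assertions, the minimal canonical models are the canonical models ordered by the Z-ranking. Their agreement with the rational closure of Definition~\ref{def:rc} follows from two operations: moving one element to the bottom of a model, and placing one model on top of another. Neither depends on the size of the domain, so the lack of the finite model property causes no extra work. We have not considered the rational closure of the ABox defined in \cite{GGOP}, which requires a further minimization over named individuals.

\end{document}
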